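# Gaussianity of Projected Kernel Data: Necessary and Sufficient Conditions in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Hwang and Lin (2005) supported the Gaussian assumption in kernel Fisher's discriminant analysis by a theorem of Diaconis–Freedman type. If kernel data have nearly equal lengths and are nearly orthogonal, then their projection along a fixed number of random directions is nearly Gaussian. In this article the number $m$ of directions may grow at any rate, and Gaussianity is required uniformly over all decision regions of a given polynomial degree $d$.

For linear and quadratic regions we give necessary and sufficient conditions, valid for arbitrary data and kernels. Apart from a condition on lengths, they say that, after a vanishing fraction of the $n$ points is deleted, the $k$th Hadamard power of the normalized kernel matrix has norm $o(n/m^k)$ for each $k\le d$. The same criterion is exact in every degree for nonnegative translation invariant kernels with a spectral density. For example, a sample from any density on $R^p$, mapped by a Gaussian kernel of width $\sigma$, has Gaussian projections to degree $d$ if and only if $m^d(n^{-1}+\sigma^p)\to0$.

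*Key words and phrases:* Hadamard power, kernel Fisher's discriminant analysis, polynomial classifier, projection pursuit, reproducing kernel Hilbert space.

## 1 Introduction

Kernel Fisher's discriminant analysis maps the inputs into a reproducing kernel Hilbert space (RKHS) and separates the groups there by a linear or quadratic boundary. Huang, Hwang and Lin (2005) derived both procedures as likelihood ratio methods for Gaussian measures. Their main justification of the Gaussian assumption is their Theorem 5, by which most projections of kernel data of a fixed dimension are approximately Gaussian.

That theorem does not say how many directions may be used. Nor does it say whether the answer depends on the type of boundary fitted afterwards. A fitted boundary depends on the projected data, so the approximation should hold simultaneously for all regions that the classifier can produce.

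We determine when this happens, with no restriction on the number of directions. The answer is an equivalence in three settings:

- linear or quadratic boundaries, for arbitrary data and kernels (Theorem 1);
- boundaries of all fixed degrees together, for arbitrary data and kernels (Theorem 2);
- boundaries of any one degree, for arbitrary data and the usual translation invariant kernels (Theorem 3).

For random samples these results give explicit thresholds in terms of sample size and window width (Corollary 4).

Section 2 reviews earlier results. Section 3 introduces the distance and the conditions on the kernel matrix. Section 4 states the theorems and their consequences for discrimination. The proofs are collected in the Appendix.

## 2 Review: Gaussian approximation of random projections

Let $\kappa_n$ be a positive definite kernel of window width $\sigma_n$ on $\mathcal X\subset R^p$, with RKHS $\mathcal H_n$. For nonrandom inputs $x_1,\dots,x_n$ and a constant $\tau>0$, put
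$$v_j=\tau^{-1}\sigma_n^{p/2}\,\kappa_n(x_j,\cdot)\in\mathcal H_n .$$
Huang et al. (2005) assume that, for every $\epsilon>0$,
$$\frac1n\,\mathrm{card}\{j:|\,\|v_j\|^2-1|>\epsilon\}\to0,\qquad
\frac1{n^2}\,\mathrm{card}\{(i,j):|\langle v_i,v_j\rangle|>\epsilon\}\to0. \tag{1}$$
They show that, for a standard Gaussian direction $h$, the empirical distribution of the $\langle h,v_j\rangle$ tends weakly to $N(0,1)$ in probability. The phenomenon goes back to Sudakov (1978) and Diaconis and Freedman (1984).

The closest earlier result to ours is that of Dümbgen and Del Conte-Zerial (2013). They proved that the Diaconis–Freedman conditions are also necessary when the number $m$ of directions is fixed. Rates for $m=1$ are studied by Bobkov, Chistyakov and Götze (2020) and Klartag (2026).

For growing $m$ and data in $R^D$, Meckes (2012) found the worst-case threshold $2\log D/\log\log D$ in the bounded Lipschitz distance. Reeves (2017) gave upper bounds in Wasserstein distance and relative entropy. Dasgupta, Hsu and Verma (2006) allowed $m$ to grow as a power of $D$ by testing on balls only. These results give sufficient conditions, but do not characterize the data sets whose projections are Gaussian.

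When the $v_j$ are orthonormal, the projected points are independent Gaussian vectors. Half-spaces then detect a departure from normality precisely when $m/n$ does not tend to zero (Bickel, Kur and Nadler, 2018). See Bartl and Mendelson (2023) for more general independent samples. Projected kernel data, in contrast, can be arbitrarily correlated.

## 3 Kernel data and conditions on the kernel matrix

Let $v_1,\dots,v_n$ be any vectors in a real Hilbert space; all of them may depend on $n$. Write $v_j=r_ju_j$, where $r_j\ge0$ and $\|u_j\|=1$. The normalized kernel matrix is
$$R=[\rho_{ij}]_{n\times n},\qquad \rho_{ij}=\langle u_i,u_j\rangle .$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>n$. For an index set $J$, let $R_J^{\circ k}=[\rho_{ij}^k]_{i,j\in J}$. Matrices carry the operator norm, and tensors carry the Euclidean norm.

Let $m=m_n\ge1$ be arbitrary. Let $G$ be the matrix whose $m$ rows are independent standard Gaussian vectors in a finite dimensional space containing the data. For kernel data this amounts to using $m$ independent Gaussian processes with covariance $\kappa_n$. Let $\theta_n$ be the empirical distribution of $Gv_1,\dots,Gv_n$, and let $\gamma_m=N(0,I_m)$. Denote by $\mathcal P_d$ the polynomials on $R^m$ of degree at most $d$, with the norm of $L_2(\gamma_m)$.

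**Definition 1 (Gaussianity to degree $d$)** *Fix $d\ge1$ and put*
$$\Delta_d=\sup_{q\in\mathcal P_d}\big|\theta_n\{q>0\}-\gamma_m\{q>0\}\big| .$$
*The projections are Gaussian to degree $d$ if $\Delta_d\to0$ in probability as $n\to\infty$.*

The regions for $d=1$ and $d=2$ are those of linear and quadratic discriminant analysis. Put $a_n=1$ if $d=1$, and $a_n=\sqrt m$ if $d\ge2$. Our two principal conditions concern lengths and spectra.

**(L$_d$)** For every $\epsilon>0$, $\ n^{-1}\mathrm{card}\{j:a_n|r_j^2-1|>\epsilon\}\to0$.

**(S$_d$)** There are index sets $J_n$ with $|J_n|/n\to1$ such that
$$m^k\,\|R_{J_n}^{\circ k}\|/n\to0,\qquad k=1,\dots,d .$$

We also use a moment condition and a condition on the leading eigenvalues.

**(M$_d$)** There are index sets $J_n$ with $|J_n|/n\to1$ such that $m^dn^{-2}\sum_{i,j\in J_n}|\rho_{ij}|^d\to0$.

**(E$_d$)** $\ n^{-1}\sum_{i\le m^d}\lambda_i\to0$.

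Deletion of points must be allowed in a necessary condition. Indeed, $o(n)$ coincident points can produce a large eigenvalue while changing $\Delta_d$ by only $o(1)$. Part (1) below gives an equivalent form without deletion.

**Proposition 1**

*(1) Condition (S$_d$) holds if and only if, for $1\le k\le d$ and every $\epsilon>0$,*
$$\sup_{\|B\|=1}\frac1n\,\mathrm{card}\{j:m^{k/2}|\langle B,u_j^{\otimes k}\rangle|>\epsilon\}\to0, \tag{2}$$
*where $B$ ranges over tensors of order $k$.*

*(2) (M$_d$) implies (S$_d$). The converse holds if $d$ is even or all $\rho_{ij}\ge0$.*

*(3) (M$_2$) implies (E$_2$).*

## 4 Theory of Gaussian approximation

### 4.1 Linear and quadratic boundaries

**Theorem 1** *Let $d=1$ or $d=2$. For arbitrary data and arbitrary $m_n$, the projections are Gaussian to degree $d$ if and only if (L$_d$) and (S$_d$) hold.*

By Proposition 1, the spectral conditions in the two cases read
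$$m\,\|R_{J_n}\|=o(n)\quad\text{(linear)},\qquad m\,\|R_{J_n}\|_F=o(n)\quad\text{(quadratic)},$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Remark 1 (fixed dimension)** For bounded $m$, conditions (L$_d$) and (S$_d$) together are equivalent to (1). Thus Theorem 5 of Huang et al. (2005) is the sufficiency part of the case $m=d=1$. Since the $v_j$ are arbitrary, Theorem 1 also applies to centered kernel data.

### 4.2 Polynomial boundaries

**Theorem 2** *For arbitrary data and arbitrary $m_n$ the following hold.*

*(1) For every $d$, Gaussianity to degree $d$ implies (L$_d$) and (S$_d$).*

*(2) For every $d$, conditions (L$_d$), (M$_d$) and (E$_d$) imply Gaussianity to degree $d$.*

*(3) The projections are Gaussian to every fixed degree if and only if (L$_2$) holds and (S$_d$) holds for every $d$.*

**Remark 2 (a remaining case)** For arbitrary kernels and a single degree $d\ge3$, we have not proved that (L$_d$) and (S$_d$) alone suffice. Condition (E$_d$) is not necessary. For instance, take the points of $\{\pm D^{-1/2}\}^D$ with $m^2=o(D)$ and $D\le m^3$. Khintchine's inequality gives (M$_d$) for every $d$, so part (3) applies, although (E$_3$) fails.

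### 4.3 Single population: translation invariant kernels

The gap in Remark 2 disappears for the usual kernels. Keep $p$ fixed, take $\tau=1$, and assume that
$$\kappa_n(x,y)=\sigma_n^{-p}\kappa_o\big((x-y)/\sigma_n\big), \tag{3}$$
where $\kappa_o$ is the characteristic function of a fixed symmetric probability density on $R^p$. Then $r_j=1$ and $\rho_{ij}=\kappa_o((x_i-x_j)/\sigma_n)$. The Gaussian, Laplace, Matérn and inverse multiquadric kernels have this form and are nonnegative.

**Theorem 3** *Assume (3), and assume that $d$ is even or $\kappa_o\ge0$. For arbitrary inputs, window widths and $m_n$, the projections are Gaussian to degree $d$ if and only if (M$_d$) holds, or equivalently (S$_d$) holds.*

**Corollary 4** *Assume (3), with $\kappa_o(x)$ a nonincreasing function of $\|x\|$. Let the inputs be iid from any probability density on $R^p$, independently of the directions. Then, for every $d$, $\Delta_d\to0$ in probability if and only if*
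$$m^d\Big(\frac1n+\int_{\|x\|\le1}\kappa_o(x/\sigma_n)^d\,dx\Big)\to0. \tag{4}$$

**Example 1** Let $\sigma_n\to0$. Evaluating the integral in (4) gives Table 1.

Table 1: Exact conditions for Gaussianity to degree $d$, in addition to $m^d=o(n)$

| kernel $\kappa_o(x)$ | condition |
|---|---|
| Gaussian, Laplace or Matérn | $m^d\sigma_n^p\to0$ |
| $(1+\Vert x\Vert^2)^{-\alpha/2}$, $d\alpha>p$ | $m^d\sigma_n^p\to0$ |
| $(1+\Vert x\Vert^2)^{-\alpha/2}$, $d\alpha=p$ | $m^d\sigma_n^p\log(1/\sigma_n)\to0$ |
| $(1+\Vert x\Vert^2)^{-\alpha/2}$, $0<d\alpha<p$ | $m\sigma_n^{\alpha}\to0$ |

For the Gaussian kernel, the quadratic threshold for $m$ is the square root of the linear one. For an inverse multiquadric kernel with $\alpha<p/2$, the window width restricts both procedures equally.

### 4.4 Multiple populations

Suppose that two groups are projected along the same directions, and that both are Gaussian to degree $d$. Then their empirical distributions agree up to $o_P(1)$, uniformly over the regions $\{q>0\}$ with $q\in\mathcal P_d$. Hence the two within-group training error rates of any classifier of degree $d$ add up to $1+o_P(1)$, however the classifier is fitted.

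**Remark 3 (window width)** In the setting of Corollary 4, useful discrimination on random directions therefore requires (4) to fail for at least one group. For fixed $m$, condition (4) holds whenever $\sigma_n\to0$. This includes the regime $n\sigma_n^p\to\infty$ recommended in Remark 7 of Huang et al. (2005). The conclusion concerns random directions, and does not cover directions chosen from the data in the full RKHS.

## Appendix

Below, $C$ denotes constants depending only on $d$, unless stated otherwise. All arguments apply equally along subsequences. Deleting $o(n)$ points changes $\Delta_d$ by $o(1)$ and preserves the conditions of Section 3.

We use Wick's formula and hypercontractivity (Janson, 1997), and symmetrization and contraction (Ledoux and Talagrand, 1991). We also use the standard bound
$$(E\|W\|^\ell)^{1/\ell}\le C(\sqrt a+\sqrt b+\sqrt\ell)$$
for a real or complex standard Gaussian $a\times b$ matrix $W$. Four further published results are needed.

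**(F1)** The Vapnik–Chervonenkis bound (van der Vaart and Wellner, 1996). If $\nu_N$ is the empirical distribution of $N$ iid points from a law $\nu$ on $R^m$, then
$$E\sup_{q\in\mathcal P_d}|\nu_N\{q>0\}-\nu\{q>0\}|\le C\sqrt{m^d/N}.$$

**(F2)** Carbery and Wright (2001). If $q\in\mathcal P_d$ and $\|q\|=1$, then $\gamma_m\{|q|\le\eta\}\le C\eta^{1/d}$.

**(F3)** Grothendieck's factorization (see Pisier, 2012). For a real square matrix $H$, put $\|H\|_*=\max\langle Hs,t\rangle$, the maximum being over sign vectors $s,t$. There are probability vectors $\alpha,\beta$ such that, for all real $s,t$,
$$|\langle Hs,t\rangle|\le2\|H\|_*\Big(\sum\alpha_is_i^2\Big)^{1/2}\Big(\sum\beta_it_i^2\Big)^{1/2}.$$

**(F4)** Slot, Tiegel and Wiedmer (2024, Section 2.3), building on Kane (2011). For every $d$ and $\epsilon>0$ there is an integer $k$, independent of $m$, with the following property. If a law $\nu$ has the same moments as $\gamma_m$ up to degree $k$, then $|\nu\{q>0\}-\gamma_m\{q>0\}|\le\epsilon$ for all $q\in\mathcal P_d$. This result is used only for Theorem 2(3).

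**Proof of Proposition 1:** (1) Let $u$ be drawn uniformly from $u_1,\dots,u_n$, and put $U=u^{\otimes k}$. Define
$$b_k=\max_{A\succeq0,\ \mathrm{tr}A\le1}E\min\{1,m^k\langle AU,U\rangle\},\qquad
b_k'=\max_{\|B\|=1}E\min\{1,m^k\langle B,U\rangle^2\}. \tag{5}$$
Condition (2) says that $b_k'\to0$. The nonzero eigenvalues of $R_J^{\circ k}$ are those of $\sum_{j\in J}u_j^{\otimes k}\otimes u_j^{\otimes k}$. Hence (S$_d$) implies (2) by Chebyshev's inequality.

The converse is a factorization argument of Nikishin–Maurey type (Maurey, 1974). Given $A$ as in (5), take $B=A^{1/2}g$ with $g$ standard Gaussian. Since $P(\chi_1^2\ge1)>1/4$,
$$\tfrac14E\min\{1,m^k\langle AU,U\rangle\}\le E\min\{1,m^k\langle B,U\rangle^2\}\le E(1+\|B\|^2)\,b_k' .$$
Thus
$$b_k\le8b_k'. \tag{6}$$
Next, $\min\{1,t\}=\min_{0\le w\le1}(1-w+wt)$. The finite dimensional minimax theorem gives
$$b_k=\min_{w\in[0,1]^n}\Big\{\frac1n\sum_j(1-w_j)+\frac{m^k}n\Big\|\sum_jw_j\,u_j^{\otimes k}\otimes u_j^{\otimes k}\Big\|\Big\}.$$
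For a minimizer, the set $J=\{j:w_j\ge1/2\}$ satisfies $1-|J|/n\le2b_k$ and $m^k\|R_J^{\circ k}\|/n\le2b_k$. Intersecting these sets over $k\le d$ proves (S$_d$).

(2) Let $\epsilon_n\to0$ be the quantity in (M$_d$). By Markov's inequality, all but $\sqrt{\epsilon_n}\,n$ indices $i\in J_n$ satisfy $m^dn^{-1}\sum_{j\in J_n}|\rho_{ij}|^d\le\sqrt{\epsilon_n}$. For these indices and $k\le d$, Hölder's inequality gives
$$m^kn^{-1}\sum_{j\in J_n}|\rho_{ij}|^k\le\epsilon_n^{k/(2d)}.$$
The norm of a symmetric matrix is at most its largest absolute row sum, so (S$_d$) follows. For the converse, use $\sum_{i,j\in J}\rho_{ij}^d\le n\|R_J^{\circ d}\|$.

(3) The quantity in (E$_d$) is the maximum of $n^{-1}\sum_j\|Pu_j\|^2$ over orthogonal projections $P$ of rank at most $m^d$. For such $P$ and any vectors $w_j$, the Cauchy–Schwarz inequality for the Frobenius product gives
$$\frac1n\sum_{j\in J}\|Pw_j\|^2\le\Big(\frac{m^d}{n^2}\sum_{i,j\in J}\langle w_i,w_j\rangle^2\Big)^{1/2}. \tag{7}$$
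Take $d=2$, $w_j=u_j$ and $J=J_n$. The deleted points contribute $o(1)$. $\square$

The next lemma is the main estimate for sufficiency. It is essential that its bound contains no factor $\log m$. Rudelson (2012) used trace moments to bound row products of matrices with independent entries; see also Bandeira, Lucca, Nizić-Nikolac and van Handel (2025). We follow the trace method, but allow correlated columns.

For $|I|\le N$, equip $R^I$ with the norm $\|y\|_N^2=N^{-1}\sum_{i\in I}y_i^2$.

**Lemma 1 (Polynomial evaluation)** *Let $u_i$, $i\in I$, be unit vectors with $|I|\le N$ and*
$$\max_{i\in I}\frac1N\sum_{j\in I}|\langle u_i,u_j\rangle|^d\le m^{-d}. \tag{8}$$
*Then the operator $T:\mathcal P_d\to(R^I,\|\cdot\|_N)$ given by $Tq=(q(Gu_i))_{i\in I}$ satisfies $E\|T\|\le C$.*

**Proof:** Let $\mathrm{He}_k(z)=E(z+\sqrt{-1}\,Z)^{\otimes k}$, where $Z\sim\gamma_m$. Every $q\in\mathcal P_d$ has an expansion $\sum_{k\le d}\langle B_k,\mathrm{He}_k\rangle$ with symmetric tensors $B_k$, and $\|q\|^2=\sum k!\|B_k\|^2$. It therefore suffices to bound
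$$T_k:B\mapsto(\langle B,\mathrm{He}_k(Gu_i)\rangle)_{i\in I},\qquad1\le k\le d.$$
By Hölder's inequality, (8) holds with $k$ in place of $d$.

Take independent matrices $W_1,\dots,W_k$ of the size of $G$, with iid complex Gaussian entries of variance one. Realize $G$ as $\sqrt{2/k}\sum_s\mathrm{Re}\,W_s$. For a unit vector $u$ we have
$$\sqrt2\,\mathrm{Re}\,W_su=Gu/\sqrt k+\zeta_s .$$
The $\zeta_s$ are centered, jointly Gaussian and independent of $G$, with cross covariances $-I_m/k$. The imaginary parts of the $W_s$ are centered, and independent of each other and of the real parts. Wick's formula now gives
$$E[W_1u\otimes\cdots\otimes W_ku\mid G]=(2k)^{-k/2}\,\mathrm{He}_k(Gu).$$
By Jensen's inequality, $E\|T_k\|\le(2k)^{k/2}E\|Q\|^{1/2}$, where $Q$ is the nonnegative definite Hermitian matrix
$$Q_{ij}=\frac1N\prod_{s=1}^k\langle W_su_i,W_su_j\rangle .$$

We estimate $E\,\mathrm{tr}\,Q^m$. For $\mathbf i=(i_1,\dots,i_m)\in I^m$ and $i_{m+1}=i_1$, the complex Wick formula gives
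$$F(\mathbf i):=E\prod_{a=1}^m\langle W_1u_{i_a},W_1u_{i_{a+1}}\rangle
=\sum_\pi c_\pi\prod_{a=1}^m\langle u_{i_a},u_{i_{\pi(a)}}\rangle . \tag{9}$$
The sum is over permutations of $\{1,\dots,m\}$. The coefficient $c_\pi\ge0$ counts the choices of row indices compatible with the pairing $\pi$, so it depends only on $\pi$ and $m$. By independence of the $W_s$,
$$E\,\mathrm{tr}\,Q^m=N^{-m}\sum_{\mathbf i}F(\mathbf i)^k .$$

Let $\ell(\pi)$ be the number of cycles of $\pi$. In each cycle, bound one inner product by one, and then sum the indices successively using (8) with exponent $k$. This gives
$$N^{-m}\sum_{\mathbf i}\prod_a|\langle u_{i_a},u_{i_{\pi(a)}}\rangle|^k\le m^{-k(m-\ell(\pi))}.$$
Minkowski's inequality in $\ell_k(I^m)$ therefore yields
$$(E\,\mathrm{tr}\,Q^m)^{1/k}\le\sum_\pi c_\pi\,m^{\ell(\pi)-m}=E\,\mathrm{tr}\,(W^*W/m)^m ,$$
where $W$ is a standard complex Gaussian $m\times m$ matrix. The equality follows by summing (9) for a family of $m$ orthonormal vectors. The right side is at most $m\,E(\|W\|^2/m)^m\le C^m$. Hence $E\|Q\|\le(E\,\mathrm{tr}\,Q^m)^{1/m}\le C^k$. $\square$

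The next lemma follows the selection method of Bourgain and Tzafriri (1987), in the form used by Tropp (2009).

**Lemma 2 (Nearly orthogonal subsample)** *Let $w_1,\dots,w_N$ be iid, with $\|w_i\|\le1$ and $\|Ew_i\otimes w_i\|\le\lambda\le1/N$. Let $H$ be their Gram matrix with the diagonal set to zero. For each $\delta>0$ there is a random index set $I$ such that*
$$\|H_I\|\le\delta,\qquad E(1-|I|/N)\le C\sqrt{N\lambda}/\delta .$$

**Proof:** Let $(w_j')$ be an independent copy of the sample, and let $b=\sum_j\varepsilon_jw_j'$ with independent random signs. Then $E\|b\|\le\sqrt N$. For a fixed bounded set $\mathcal V$, symmetrization and contraction give
$$E\sup_{v\in\mathcal V}\sum_j|\langle v,w_j'\rangle|\le N\sqrt\lambda\,\sup_{v\in\mathcal V}\|v\|+4E\sup_{v\in\mathcal V}|\langle v,b\rangle| . \tag{10}$$
Taking the unit ball for $\mathcal V$ shows that $E\max_s\|\sum s_iw_i\|\le N\sqrt\lambda+4\sqrt N\le5\sqrt N$, where $s$ ranges over sign vectors.

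Now apply (10) conditionally on $(w_i)$, with $\mathcal V=\{\sum s_iw_i\}$. Since $E\sum_i|\langle w_i,b\rangle|\le N\sqrt{N\lambda}$, we obtain
$$E\big\|[\langle w_i,w_j'\rangle]\big\|_*\le9N\sqrt{N\lambda}.$$
For a uniformly random index set $\Omega$, the matrix $H$ is four times the average of its $\Omega\times\Omega^c$ block, padded with zeros. This block has the law of a submatrix of $[\langle w_i,w_j'\rangle]$. Hence $E\|H\|_*\le36N\sqrt{N\lambda}$.

Finally, apply (F3) and delete the indices with $\max(\alpha_i,\beta_i)>\delta/(2\|H\|_*)$. There are at most $4\|H\|_*/\delta$ of them, and the remaining submatrix has norm at most $\delta$. $\square$

To handle unequal lengths we use the operator $\mathcal D=z\cdot\nabla$ on $\mathcal P_d$. It satisfies
$$q(rz)=\sum_{l\ge0}\frac{(\log r)^l}{l!}(\mathcal D^lq)(z),\qquad\|\mathcal D\|\le2d\,a_n . \tag{11}$$
The identity is checked on homogeneous polynomials. For the bound, $\mathcal D-\nabla^2$ is self-adjoint on $\mathcal P_d$, with eigenvalues $0,\dots,d$. The Laplacian $\nabla^2$ vanishes if $d=1$. In general, the Hermite expansion gives $\|\nabla^2q\|^2\le m\sum_a\|\partial_a^2q\|^2\le md^2\|q\|^2$.

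**Proof of Theorem 2(2):** After deleting $o(n)$ points, we may assume that for some $\epsilon_n\to0$,
$$a_n\max_j|\log r_j|\le\epsilon_n,\qquad\frac{m^d}{n^2}\sum_{i,j}|\rho_{ij}|^d\le\epsilon_n,\qquad\frac1n\sum_{i\le m^d}\lambda_i\le\epsilon_n .$$
Fix an integer $K\ge2$ and numbers $\phi,\eta\in(0,1)$. Put $N=Km^d$.

*Step 1: subsampling.* Draw $N$ data points $\tilde r_i\tilde u_i$ uniformly with replacement, independently of $G$. Let $\tilde\theta$ be the empirical distribution of their projections, and put $\tilde R=[\langle\tilde u_i,\tilde u_j\rangle]$. Applying (F1) conditionally on $G$ gives
$$E\sup_q|\tilde\theta\{q>0\}-\theta_n\{q>0\}|\le CK^{-1/2}. \tag{12}$$

We claim that there is a set $I$, depending only on the draws, with $E(1-|I|/N)\to0$ and
$$\tilde R_I\succeq\cos^2\phi\cdot\mathrm{Id}, \tag{13}$$
$$\frac1N\sum_{j\in I,\,j\ne i}|\langle\tilde u_i,\tilde u_j\rangle|^d\le\frac{\sin^{2d}\phi}{2m^d}\qquad(i\in I). \tag{14}$$

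Let $P$ project onto the $m^d$ leading eigenvectors of $n^{-1}\sum u_j\otimes u_j$, and put $w_i=\tilde u_i-P\tilde u_i$. Then
$$E\|P\tilde u_i\|^2\le\epsilon_n,\qquad\|Ew_i\otimes w_i\|=\lambda_{m^d+1}/n\le\epsilon_n/m^d .$$
Apply Lemma 2 with $\delta=\frac12\sin^2\phi$, noting that $N\lambda=K\epsilon_n\to0$. Delete also the indices with $\|P\tilde u_i\|^2>\delta$, whose expected fraction tends to zero. The matrix $\tilde R_I$ dominates the Gram matrix of the remaining $w_i$, which is at least $(1-2\delta)\mathrm{Id}$. This proves (13).

For $i\ne j$ we have $E|\langle\tilde u_i,\tilde u_j\rangle|^d\le\epsilon_nm^{-d}$. By Markov's inequality, (14) holds after deleting a further vanishing expected fraction.

*Step 2: a path to independent points.* Condition on the draws. By (13), the matrix $(\tilde R_I-\cos^2\phi\cdot\mathrm{Id})/\sin^2\phi$ is the Gram matrix of some unit vectors $y_i$. Take orthonormal vectors $e_i$, orthogonal to all the $y_j$, and put
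$$u_i(t)=\cos t\;e_i+\sin t\;y_i,\qquad i\in I .$$
These are unit vectors, and for $i\ne j$,
$$\langle u_i(t),u_j(t)\rangle=\frac{\sin^2t}{\sin^2\phi}\langle\tilde u_i,\tilde u_j\rangle . \tag{15}$$
At $t=\phi$ their Gram matrix is $\tilde R_I$. We may therefore enlarge the space, extend $G$ by independent Gaussian columns, and identify $u_i(\phi)$ with $\tilde u_i$. At $t=0$, the vectors $Z_i=Gu_i(0)$ are iid with law $\gamma_m$.

Let $T(t)q=(q(Gu_i(t)))_{i\in I}$. By (14), (15) and $N\ge2m^d$, condition (8) holds for every $t$. Lemma 1 gives
$$\sup_tE\|T(t)\|\le C, \tag{16}$$
with $C$ independent of $\phi$ and $K$.

The function $T(t)$ is a trigonometric polynomial of degree at most $d$. With the Dirichlet kernel $D_d(t)=1+2\sum_{k=1}^d\cos kt$, we thus have
$$T(\phi)-T(0)=\frac1{2\pi}\int_0^{2\pi}T(t)\{D_d(\phi-t)-D_d(-t)\}\,dt .$$
It follows that $E\|T(\phi)-T(0)\|\le C\phi$. Define
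$$\xi=\sup_{\|q\|=1}\big\|\big(q(\tilde r_iG\tilde u_i)-q(Z_i)\big)_{i\in I}\big\|_N .$$
By (11),
$$\xi\le\|T(\phi)-T(0)\|+(e^{2d\epsilon_n}-1)\|T(\phi)\|,$$
so $E\xi\le C\phi+o(1)$.

*Step 3: decision regions.* Add independent $Z_i\sim\gamma_m$ for $i\notin I$, and let $\theta^Z$ be the empirical distribution of $Z_1,\dots,Z_N$. Let $\|q\|=1$ and $i\in I$. If exactly one of $q(\tilde r_iG\tilde u_i)$ and $q(Z_i)$ is positive, then either $|q(Z_i)|\le\eta$ or the two values differ by more than $\eta$. Hence
$$|\tilde\theta\{q>0\}-\theta^Z\{q>0\}|\le1-\frac{|I|}N+\theta^Z\{|q|\le\eta\}+\min\{1,\xi^2/\eta^2\}.$$
The last term is at most $\xi/\eta$. The set $\{|q|\le\eta\}$ is the complement of two disjoint regions of degree $d$, so (F1) and (F2) control its $\theta^Z$-measure uniformly in $q$. Using also (12), and (F1) for $\theta^Z$, we get
$$\limsup_nE\Delta_d\le C\big(K^{-1/2}+\eta^{1/d}+\phi/\eta\big).$$
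Let $\phi\to0$, then $\eta\to0$ and $K\to\infty$. $\square$

For necessity we construct polynomials whose values on the projected data carry an independent additive shift. The following lemma shows that such a shift must vanish.

**Lemma 3 (Cancellation)** *Let $Y_n$ and $S_n$ be independent, with $EY_n^2\le2$. Suppose that*
$$V_n=(1+o_P(1))Y_n+(1+o_P(1))S_n+o_P(1),\qquad V_n'=Y_n+o_P(1).$$
*If the Kolmogorov distance between the laws of $V_n$ and $V_n'$ tends to zero, then $S_n\to0$ in probability.*

**Proof:** The sequence $V_n'$ is tight. Hence $V_n$ is tight, and so is $S_n$. Thus $V_n=Y_n+S_n+o_P(1)$. By tightness and the hypothesis, the characteristic functions of $V_n$ and $V_n'$ differ by $o(1)$ at each point. Therefore
$$Ee^{itY_n}\,(Ee^{itS_n}-1)\to0 .$$
Since $|Ee^{itY_n}|\ge1-t^2$, we have $Ee^{itS_n}\to1$ for $|t|<1$. This proves the assertion. $\square$

**Proof of Theorem 2(1):** Assume $E\Delta_d\to0$. Let $ru$ and $r'u'$ be two data points drawn uniformly with replacement, and let $Z\sim\gamma_m$. Take these independent of each other and of $G$. For any $q_G\in\mathcal P_d$ depending measurably on $G$,
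$$\sup_t|P\{q_G(rGu)>t\}-P\{q_G(Z)>t\}|\le E\Delta_d\to0 . \tag{17}$$
We must prove (L$_d$), and that $b_k'\to0$ for $k\le d$ in the notation of (5). By passing to subsequences, we may assume that $m$ is constant or that $m\to\infty$.

*Step 1: the first coordinate.* The characteristic function $\varphi_n(t)$ of the first marginal of $\theta_n$ tends to $e^{-t^2/2}$ in probability. Moreover,
$$E\varphi_n(t)=Ee^{-t^2r^2/2},\qquad E|\varphi_n(t)|^2=Ee^{-t^2\|ru-r'u'\|^2/2}.$$
Taking $t^2=1$ and $t^2=2$ shows that $e^{-r^2/2}$ has limiting mean $e^{-1/2}$ and limiting variance zero. Hence $r^2\to1$ in probability. In the same way, $\|ru-r'u'\|^2\to2$ in probability. It follows that $E\langle u,u'\rangle^2\to0$.

If $m$ is constant, this proves (L$_d$). It also gives
$$b_k'\le m^k\|Eu^{\otimes k}\otimes u^{\otimes k}\|_F=m^k\big(E\langle u,u'\rangle^{2k}\big)^{1/2}\to0 .$$
From now on let $m\to\infty$.

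*Step 2: lengths.* Condition (L$_1$) was just proved. If $d\ge2$, take $q(z)=(\|z\|^2-m)/\sqrt m$. Then
$$q(rGu)=q(Gu)+\frac{\|Gu\|^2}m\,\sqrt m\,(r^2-1).$$
The vector $Gu$ has law $\gamma_m$ and is independent of $r$. By (17) and Lemma 3, $\sqrt m(r^2-1)\to0$ in probability. This is (L$_d$).

*Step 3: induction on the order.* Fix $k\le d$, and assume $b_l'\to0$ for $1\le l<k$. By (6), also $b_l\to0$. Let $B=B_n$ be a unit tensor attaining $b_k'$.

Put $m'=\lfloor m/k\rfloor$. Take $k$ disjoint blocks $G_1,\dots,G_k$ of $m'$ rows of $G$, and the corresponding blocks $z_1,\dots,z_k$ of $z\in R^m$. Define
$$q_G(z)=(m')^{-k/2}\langle B,\,G_1^{\top}z_1\otimes\cdots\otimes G_k^{\top}z_k\rangle .$$

Let $g_1,\dots,g_k$ be standard Gaussian vectors in the data space, and let $\chi_1,\dots,\chi_k$ be chi variables with $m'$ degrees of freedom. Take all of them independent of each other and of $(r,u)$. Given $u$, the vector $G_su$ is independent of the restriction of $G_s$ to $u^\perp$. Hence, jointly in $s$ and with $(r,u)$,
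$$G_s^{\top}G_su\overset{\mathrm{law}}=\chi_s(g_s+\omega_su),\qquad\omega_s=\chi_s-\langle g_s,u\rangle=\sqrt{m'}\,(1+o_P(1)).$$
Similarly, $G_s^{\top}Z_s\overset{\mathrm{law}}=\chi_sg_s$ jointly in $s$. Put
$$Y=\langle B,g_1\otimes\cdots\otimes g_k\rangle,\qquad S=(m')^{k/2}\langle B,u^{\otimes k}\rangle .$$
These variables are independent, and $EY^2=1$. Since $r\to1$ and $\chi_s/\sqrt{m'}\to1$ in probability,
$$q_G(Z)\overset{\mathrm{law}}=Y+o_P(1),\qquad
q_G(rGu)\overset{\mathrm{law}}=(1+o_P(1))\Big\langle B,\bigotimes_{s=1}^k(g_s+\omega_su)\Big\rangle .$$

Expand the last tensor product. The two extreme terms are $Y$ and $(1+o_P(1))S$. Consider a term in which $u$ occupies $l$ positions, where $1\le l<k$. It is a product of $l$ factors $\omega_s$, of total size $O_P(m^{l/2})$, and a multilinear form in the remaining $g_s$.

Regard $B$ as a matrix acting on those $l$ positions, and put $A=B^{\top}B$. Then $A\succeq0$ and $\mathrm{tr}A=1$. Given $u$, the multilinear form has second moment $\langle Au^{\otimes l},u^{\otimes l}\rangle$. This is $o_P(m^{-l})$, because $b_l\to0$. So every such term is $o_P(1)$.

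By (17) and Lemma 3, $S\to0$ in probability. Since $m'/m\to1/k$, we conclude that $b_k'\to0$. Proposition 1(1) now gives (S$_d$). $\square$

**Proof of Theorem 1:** Necessity is Theorem 2(1). For $d=2$, Proposition 1 shows that (S$_2$) implies (M$_2$) and (E$_2$). Theorem 2(2) then gives sufficiency.

For $d=1$, delete $o(n)$ points so that $\max_j|\log r_j|\to0$ and $m\|R\|/n\to0$. Repeat the proof of Theorem 2(2) with $P=0$. Lemma 2, with $\lambda=\|R\|/n$, gives
$$\tilde R_I=\mathrm{Id}+H_I,\qquad\|H_I\|\le\tfrac12\sin^2\phi .$$
Thus (13) holds. Condition (14) was used only to obtain (16), which we now check directly. By (15), the Gram matrix of the $u_i(t)$ has norm at most $2$. The matrix with columns $Gu_i(t)$ has the law of a standard Gaussian matrix multiplied by the square root of this Gram matrix. Hence
$$E\|T(t)\|\le1+C(\sqrt N+\sqrt m)/\sqrt N\le C .$$
The rest of that proof is unchanged. $\square$

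**Proof of Theorem 2(3):** Necessity follows from part (1). For sufficiency, fix $d$ and $\epsilon\in(0,1)$, and take $k\ge2$ as in (F4). After deleting $o(n)$ points, we may assume that
$$\epsilon_n:=\sqrt m\max_j|\log r_j|\to0,\qquad\delta_n^2:=\sum_{l=1}^km^l\|R^{\circ l}\|/n\to0 .$$
Each element $h$ of the orthonormal Hermite basis, of degree $l$, satisfies $Eh(Gu_i)h(Gu_j)=\rho_{ij}^l$. There are at most $m^l$ such elements. Thus, for nonrandom weights $|w_j|\le1$,
$$E\sup_{q\in\mathcal P_k,\ \|q\|\le1}\Big|\frac1n\sum_jw_j\{q(Gu_j)-\gamma_m(q)\}\Big|^2\le\delta_n^2 .$$
Apply this to each term of the expansion (11), with $k$ in place of $d$. For $\zeta=\sup\{|\theta_n(q)-\gamma_m(q)|:q\in\mathcal P_k,\ \|q\|\le1\}$, we obtain
$$E\zeta\le\delta_ne^{2k\epsilon_n}+e^{2k\epsilon_n}-1\to0 .$$

On the event $\zeta<3^{-k}\epsilon$, consider the linear functional $\Lambda=\{\gamma_m-(1-\epsilon)\theta_n\}/\epsilon$ on $\mathcal P_k$. If $q\ge0$ and $q\ne0$, hypercontractivity gives $\gamma_m(q)\ge3^{-k}\|q\|$. Hence
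$$\Lambda(q)\ge(3^{-k}-\zeta/\epsilon)\|q\|>0 .$$
It follows that $\Lambda$ lies in the convex cone generated by point evaluations. Otherwise, finite dimensional separation would give a nonzero $q\ge0$ with $\Lambda(q)\le0$.

Since $\Lambda(1)=1$, the functional $\Lambda$ is represented by a finitely supported probability measure $\nu$. The mixture $(1-\epsilon)\theta_n+\epsilon\nu$ has the moments of $\gamma_m$ up to degree $k$. By (F4), $\Delta_d\le2\epsilon$ on this event, whose probability tends to one. $\square$

**Proof of Theorem 3:** By Theorem 2 and Proposition 1, it suffices to show that (M$_d$) implies (E$_d$). Taking the square root of the spectral density and using Plancherel's theorem, we can write
$$\kappa_o(x)=\int\psi(t)\psi(t-x)\,dt$$
for a real unit vector $\psi\in L_2(R^p)$. We may therefore realize $u_j$ as $\psi(\cdot-x_j/\sigma_n)$.

Fix $L>0$. Let $\psi_L$ equal $\psi$ on the ball of radius $L$ and zero elsewhere, and put $w_j=\psi_L(\cdot-x_j/\sigma_n)$. Then $|\langle w_i,w_j\rangle|\le1$, and this inner product vanishes unless $\|x_i-x_j\|\le2L\sigma_n$.

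Choose $c>0$ so that $\kappa_o(x)\ge1/2$ for $\|x\|\le c$. Partition $R^p$ into congruent cubes of diameter $c\sigma_n$. Let $n_a$ be the number of inputs with index in $J_n$ that lie in cube $a$. Each cube is within distance $2L\sigma_n$ of at most $C_L$ cubes, where $C_L$ depends only on $L$, $c$ and $p$. Using $2n_an_b\le n_a^2+n_b^2$, we get
$$\sum_{i,j\in J_n}\langle w_i,w_j\rangle^2\le C_L\sum_an_a^2\le2^dC_L\sum_{i,j\in J_n}|\rho_{ij}|^d=o(n^2/m^d).$$
By (7), uniformly over orthogonal projections $P$ of rank at most $m^d$,
$$\frac1n\sum_j\|Pu_j\|^2\le2\|\psi-\psi_L\|^2+o(1).$$
Letting $n\to\infty$ and then $L\to\infty$ proves (E$_d$). $\square$

**Proof of Corollary 4:** By the Riemann–Lebesgue lemma and monotonicity, $\kappa_o\ge0$. Let $f$ be the sampling density, and let $I_n$ be the integral in (4).

Assume (4). Choose $L_n\to\infty$ so slowly that $L_n^{p+1}m^dI_n\to0$, and put
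$$J_n=\{j:\|x_j\|\le L_n,\ f(x_j)\le L_n\}.$$
Then $|J_n|/n\to1$ in probability. By a change of variables and monotonicity,
$$E\,\frac1{n^2}\sum_{i,j\in J_n}\rho_{ij}^d\le\frac1n+L_n\int_{\|x\|\le2L_n}\kappa_o(x/\sigma_n)^d\,dx\le\frac1n+L_n(2L_n)^pI_n .$$
So every subsequence has a further subsequence along which (M$_d$) holds almost surely. Theorem 3, applied conditionally on the inputs, and bounded convergence give $E\Delta_d\to0$.

Conversely, assume $E\Delta_d\to0$. Every subsequence has a further subsequence along which $E(\Delta_d\mid x_1,\dots,x_n)\to0$ almost surely. Fix such a realization for which, in addition, a fixed ball eventually contains at least $3n/4$ inputs. Theorem 3 gives (M$_d$), and its diagonal terms show that $m^d/n\to0$.

Eventually at least $n/2$ inputs with index in $J_n$ lie in that ball. For $0<t\le1$, the ball can be partitioned into $O(t^{-p})$ sets of diameter at most $t$. The Cauchy–Schwarz inequality gives
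$$n^{-2}\,\mathrm{card}\{(i,j)\in J_n^2:\|x_i-x_j\|\le t\}\ge c\,t^p,$$
with $c>0$ independent of $n$ and $t$. The function $\kappa_o(x/\sigma_n)^d\,1\{\|x\|\le1\}$ is a nonnegative mixture of indicators of centered balls of radii $t\le1$. Integrating the last inequality over this mixture gives $n^{-2}\sum_{i,j\in J_n}\rho_{ij}^d\ge c'I_n$. Hence $m^dI_n\to0$, and (4) follows. $\square$
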